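# Entropy Cones as Sections of the Normalized Capacity Region of Multiplicative Linear Operator Broadcast Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constant-dimension multiplicative linear operator broadcast channel (CMLOBC) describes each receiver of a randomly coded network by its rank distribution alone. We show that rank distributions suffice to encode arbitrary entropy constraints. For every $N$ we construct a CMLOBC with at most $(N+6)2^{N-1}$ receivers, totally ordered by the more capable relation. Its private-message capacity region, normalized in the limit of long packets, has the base of the almost entropic cone of $N$ variables as an affine section. The same holds at every packet length $m\ge 2l$ when the $l$ packets of a generation carry the standard headers. In both settings, achievability of a given rational rate tuple on a given channel is undecidable, and the region need not be a polytope. Moreover, for every field size $q$, $\mathbb F_q$-linear codes fall short of capacity on a channel with at most 14 receivers. For degraded channels, by contrast, the region in both settings is a polytope achieved by linear superposition codes.

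## I. Introduction

A network running random linear network coding acts on the subspace spanned by the transmitted packets [2]. In the absence of errors a receiver obtains a part of that subspace. After suitable randomization, only the distribution of its dimension matters [3], [4]. Pang and Honold [1] introduced the corresponding broadcast model.

We write $\mathcal P(\mathbb F_q^m,l)$ for the set of $l$-dimensional subspaces of $\mathbb F_q^m$. Logarithms have base $q$, and vectors are compared coordinatewise. The unit vectors are $e_t$, and $\mathbf 1$ is the all-one vector. For a vector $R$ and an index set $J$ we put $R(J)=\sum_{k\in J}R_k$. Let
$$\Delta=\{x\in\mathbb R^l: 1\ge x_1\ge\dots\ge x_l\ge0\}.$$

**Definition 1** ([1]). A *constant-dimension multiplicative linear operator channel* (CMLOC) with rank distribution $(\epsilon_0,\dots,\epsilon_l)$ has input $X\in\mathcal P(\mathbb F_q^m,l)$. With probability $\epsilon_s$ its output is a uniformly random $s$-dimensional subspace of $X$. We specify it by its *tail vector* $a\in\Delta$, where $a_t=\epsilon_t+\dots+\epsilon_l$. A *CMLOBC* is a memoryless broadcast channel in which each receiver $k$ sees a CMLOC, with tail vector $a^k$.

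For $l<m$, Pang and Honold proved that receiver $j$ is a degraded version of receiver $k$ exactly when $a^j\le a^k$. They also showed that superposition coding can beat time sharing. Their first open problem asks which coding techniques approach capacity beyond the degraded case, for instance on more capable channels.

One might expect a simple answer. The model has no topology, feedback or side information, and all messages are private. For independent packet erasures, time sharing on each input is optimal for any number of receivers [5]. For two receivers of which one is more capable, superposition coding is optimal [6], although this fails for general channels with three receivers [7].

We show that with many receivers there is no simple answer. Any finite system of functional dependencies, such as the equations of a network coding problem, can be written into the rank distributions of a more capable CMLOBC. An explicit rate tuple is then achievable exactly when the system has an almost entropic solution (Theorem 2). The equivalence is exact in the limit of long packets, and also at every length $m\ge2l$ with standard headers. We do not claim it for the unrestricted subspace alphabet at a fixed $m$.

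The closest earlier results concern networks with a prescribed topology. Chan and Grant [8] embedded the almost entropic cone in their capacity regions. Dougherty, Freiling and Zeger [9] showed that linear network codes are insufficient. Effros, El Rouayheb and Langberg [10] reduced network coding to index coding, where side information carries the topology. Here the rank distributions must carry it, and the main work is a converse showing that no code can avoid the encoded dependencies.

Our layered codes are the priority encoding construction [11], in its version [12] with Gabidulin codes [13]. Lemma 2 combines the symmetry argument behind Han's inequality [14] with the differentiation used in the area theorem [15]. The use of type classes follows Chan and Yeung [16].

Section II sets up the capacity regions and treats degraded channels. Section III states the embedding theorem, and Section IV draws its consequences. Section V concludes. The proofs are in the appendix (Section VI).

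## II. Capacity Regions of CMLOBCs

### A. Headers and Normalization

Fix $q$, $l$ and the tail vectors. Let $\mathcal C_m$ be the capacity region of the CMLOBC for independent uniform private messages and vanishing average error probability.

With standard headers, the input is restricted to the row spaces of matrices $(\mathbf I_l\mid\mathbf D)$, where the *payload* $\mathbf D$ lies in $\mathbb F_q^{l\times T}$ and $m=l+T$. An output of dimension $s$ is then equivalent to a pair $(\mathbf A,\mathbf A\mathbf D)$, with $\mathbf A$ a uniform $s\times l$ matrix of rank $s$. Let $\mathcal H_T$ be the capacity region of this *header channel*.

A code for the header channel is *linear* if the messages are vectors over $\mathbb F_q$ and the payload sequence is an $\mathbb F_q$-linear function of them. Let $\mathcal L_T$ be the closure of the set of rate tuples achieved by linear codes. Put
$$\bar{\mathcal C}=\operatorname{cl}\bigcup_{T\ge1}\mathcal H_T/T,\qquad \bar{\mathcal L}=\operatorname{cl}\bigcup_{T\ge1}\mathcal L_T/T .$$

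**Lemma 1.** *For $m>l$ we have $\mathcal H_{m-l}\subseteq\mathcal C_m\subseteq\mathcal H_m$. Moreover, $\mathcal C_m/m\to\bar{\mathcal C}$ in Hausdorff distance as $m\to\infty$.*

*Proof.* See Appendix A.

We call $\bar{\mathcal C}$ the *normalized capacity region*. The normalization in [1] differs by the constant factor $l$.

### B. Entropy Profiles

A function on the subsets of a finite set $E$ is *almost entropic* if it is a limit of functions $P\mapsto H((\mathsf Z_c)_{c\in P})$, where the $\mathsf Z_c$ take finitely many values. It is *almost linear* if it is a limit of positive multiples of functions $P\mapsto\dim\sum_{c\in P}V_c$, where the $V_c$ are subspaces of a finite $\mathbb F_q$-vector space. Both classes are closed convex cones. For $E=[N]=\{1,\dots,N\}$ the first is denoted by $\bar\Gamma_N^*$.

In the next lemma, $F_J(x)$ represents the output entropy of a fictitious receiver with tail vector $x$ that knows the messages of the receivers in $J$. The vector $u_J(x)$ represents its gradient.

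**Lemma 2.** *Let $R\in\bar{\mathcal C}$. There are maps $F_J:\Delta\to[0,l]$ and $u_J:\Delta\to\Delta$, indexed by the sets $J$ of receivers, such that the following hold whenever $x\le y$ and $J\subseteq J'$.*

(a) *$u_{J'}(y)\le u_J(x)$.*

(b) *$F_J(0)=0$ and $(y-x)\cdot u_J(y)\le F_J(y)-F_J(x)\le(y-x)\cdot u_J(x)$.*

(c) *$F_J-F_{J'}$ is nondecreasing and at most $R(J'\setminus J)$. It equals $R(J'\setminus J)$ at $x$ if $x\ge a^k$ for all $k\in J'\setminus J$.*

(d) *$F_J-F_{J\cup\{k\}}\le F_{J'}-F_{J'\cup\{k\}}$ for $k\notin J'$.*

(e) *Let $(y^c)_{c\in E}$ be a finite family in $\Delta$, and let $y^P$ be the coordinatewise maximum of $x$ and the $y^c$, $c\in P$. Then $P\mapsto F_J(y^P)-F_J(x)$ is almost entropic.*

*If $R\in\bar{\mathcal L}$, the maps can be chosen so that all functions in (e) are almost linear.*

*Proof.* See Appendix B.

**Lemma 3.** *In the setting of Lemma 2, let $\emptyset=J_0\subset\dots\subset J_r$ be sets of receivers. Let $x^1\le\dots\le x^r$ in $\Delta$ satisfy $a^k\le x^j$ for $k\in J_j$. Put $v^0=\mathbf 1$, $v^r=0$, and $v^j=u_{J_j}(x^j)$ for $0<j<r$. Then $v^0\ge\dots\ge v^r$ and*
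$$R(J_j)\le\sum_{i=1}^j x^i\cdot(v^{i-1}-v^i)\qquad(1\le j\le r).\tag{1}$$
*Suppose that all these inequalities are equalities and that all coordinates of $x^1$ are positive. Then for $0<j<r$ the function $F_{J_j}(x)-x\cdot v^j$ is nonincreasing on $\Delta$ and vanishes for $x\le x^{j+1}$.*

*Proof.* See Appendix C.

### C. Layered Codes and Degraded Channels

Let $T\ge l$. Identify $\mathbb F_q^T$ with $\mathbb F_{q^T}$ and choose $\mathbb F_q$-independent elements $\alpha_1,\dots,\alpha_l$. In time slot $i$, send the payload with rows $\varphi_i(\alpha_1),\dots,\varphi_i(\alpha_l)$, where
$$\varphi_i(y)=\sum_{t=1}^l\varphi_{i,t}\,y^{q^{t-1}}.$$
The coefficient $\varphi_{i,t}$ is *layer* $t$ of slot $i$.

A *cell* $(\mathcal T,t)$ consists of layer $t$ in a set $\mathcal T$ of slots. It carries a data vector over $\mathbb F_q$, which is encoded into $(\varphi_{i,t})_{i\in\mathcal T}$ by a uniformly random $\mathbb F_q$-linear map.

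**Lemma 4.** *Fix $\delta>0$. Suppose a receiver with tail vector $a$ knows all layers above $t$ in the slots of $\mathcal T$. Suppose it also knows the data of the cell $(\mathcal T,t)$ outside a fixed set of at most $(1-\delta)a_tT|\mathcal T|$ coordinates. Then it can recover the data with error probability tending to zero as $|\mathcal T|\to\infty$.*

*Proof.* See Appendix D.

Our codes use a bounded number of cells, so the random maps can afterwards be fixed. Lemmas 3 and 4 give the following form of the priority encoding principle, which we record for comparison.

**Theorem 1.** *Suppose $a^1\le\dots\le a^K$ and $T\ge l$. Then $\mathcal L_T/T=\mathcal H_T/T=\bar{\mathcal C}$. This set is the polytope of all $R\ge0$ for which there are $\mathbf 1=v^0\ge v^1\ge\dots\ge v^K=0$ in $\Delta$ with*
$$\sum_{k\le j}R_k\le\sum_{k\le j}a^k\cdot(v^{k-1}-v^k)\qquad(1\le j\le K).$$

*Proof.* See Appendix E.

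## III. Embedding Theorem for CMLOBCs

### A. Rule Systems

**Definition 2.** A *rule system* $(E,S,\mathcal D)$ consists of a finite nonempty set $E$, a subset $S\subseteq E$, and a set $\mathcal D$ of *rules* $(P,c)$, with $P\subseteq E$ and *target* $c\in E$. Every element must be the target of some rule. This can be arranged by adding trivial rules $(\{c\},c)$.

A probability vector $\theta$ on $E$ is *feasible* if some almost entropic function $g$ satisfies
$$\begin{gathered}
g(\{c\})\le\theta_c\quad(c\in E),\qquad g(S)=g(E)=\theta(S),\\
g(P\cup\{c\})=g(P)\quad\bigl((P,c)\in\mathcal D\bigr).
\end{gathered}\tag{2}$$
It is *linearly feasible* if $g$ can be taken almost linear.

In a network coding problem, $S$ is the set of sources and $E\setminus S$ is the set of edges. The vector $\theta$ lists the source rates and edge capacities up to scale. The rules are the encoding and decoding requirements.

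The dependencies in (2) hold only in a limit. The next lemma makes them exact.

**Lemma 5.** *Let $\theta$ be feasible and $\delta>0$. For every sufficiently large $\lambda$ there is a set*
$$\Omega\subseteq\prod_{c\in E}\mathbb F_q^{\lfloor\lambda\theta_c\rfloor},\qquad\log|\Omega|\ge\lambda(\theta(S)-\delta),$$
*on which $\omega_S$ determines $\omega$, and $\omega_P$ determines $\omega_c$ for each rule $(P,c)$. If $\theta$ is linearly feasible, $\Omega$ can be taken to be a subspace.*

*Proof.* See Appendix F.

### B. The Channel of a Rule System

Put $l=|E|+|\mathcal D|$, so that $l\ge2$. Partition $\{1,\dots,l\}$ into intervals $W_c$, $c\in E$, called *windows*. The largest element of $W_c$ is denoted by $z(c)$. Its other elements correspond bijectively to the rules with target $c$.

Let $Q=\{1,\dots,l\}\setminus z(E)$, and note that $1\in Q$. For $k\in Q$, let $(P_k,c_k)$ be the corresponding rule and put
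$$U_k=\{t:k\le t<z(c_k)\}.$$
Set
$$\eta=\frac1{100\,l^3},\qquad\mu=1+8\eta,\qquad b_t=\frac12-\frac t{4l}.$$

The channel has $|\mathcal D|+3$ receivers. For each $k\in Q$ there is a *rule receiver* $k$, with
$$a^k_t=\begin{cases}b_1-2l(k-1)\eta&t=1,\\ b_t&t\ge2,\ t\in U_k\cup z(P_k),\\ b_t-\eta&\text{otherwise}.\end{cases}\tag{3}$$
There is a *source receiver*, with
$$a^{\rm src}_t=\begin{cases}b_t&t\in z(S),\\ b_t-\eta&t\in z(E\setminus S),\\ b_t-2l^2\eta&t\in Q.\end{cases}\tag{4}$$
Finally, put $w_t=\max(b_t,\mu a_t^{\rm src})$ and $\sigma=\eta\sum_{c}(e_{\min W_c}-e_{z(c)})$. The last two receivers have
$$a^{\rm lo}=\tfrac12(w+\sigma),\qquad a^{\rm hi}=\tfrac32(w-\sigma).\tag{5}$$

**Lemma 6.** *The vectors (3)–(5) and $b$ lie in $\Delta$. They satisfy*
$$a^{\rm lo}\le a^{\rm src}\le b\le a^{\rm hi},\qquad a^{\rm lo}\le a^k\le b\quad(k\in Q),$$
$$w_t=b_t>\mu a^{\rm src}_t\quad(t\in Q),\qquad w_t=\mu a_t^{\rm src}>b_t\quad(t\in z(E)).\tag{6}$$
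*For every $q$ and $m$, the receivers are totally ordered by the more capable relation. That is, one ordering of the receivers sorts the quantities $I(\mathsf X;\mathsf Y_k)$ for all input distributions.*

*Proof.* See Appendix G.

Define an injective linear map $\theta\mapsto\rho(\theta)$ into the space of rate tuples by
$$\begin{aligned}
\rho_{\rm lo}&=\sum_c\theta_c\sum_{t>z(c)}a_t^{\rm lo},&\qquad\rho_{\rm src}&=\sum_c\theta_c\,a^{\rm src}_{z(c)},\\
\rho_k&=\theta_{c_k}b_k\quad(k\in Q),&\rho_{\rm hi}&=\sum_c\theta_c\sum_{t<\min W_c}a_t^{\rm hi}.
\end{aligned}\tag{7}$$
The rank distributions and the coefficients of $\rho$ are rational and do not depend on $q$.

**Theorem 2.** *Fix $q$, a rule system, and its channel (3)–(5). For every probability vector $\theta$ on $E$ and every $T\ge l$, the following are equivalent:*

(i) *$\theta$ is feasible;*

(ii) *$T\rho(\theta)\in\mathcal H_T$;*

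(iii) *$\rho(\theta)\in\bar{\mathcal C}$.*

*The same holds with "linearly feasible", $\mathcal L_T$ and $\bar{\mathcal L}$ in place of "feasible", $\mathcal H_T$ and $\bar{\mathcal C}$.*

*Proof.* See Appendix H.

The code behind (7) devotes a fraction $\theta_c$ of the slots to the element $c$ and places $\omega_c$ in layer $z(c)$ of those slots. The message of the receiver of a rule $(P,c)$ lies underneath. That receiver must remove $\omega_c$, but it is slightly too weak to decode $\omega_c$ directly. It can decode $\omega_P$, from which it computes $\omega_c$.

In the converse, the receivers lo and hi force an arbitrary code to have the entropy profile of this layered code. The dependencies can then be read off from the profile.

*Remark 1.* Any smaller positive $\eta$ also works. The channels can therefore be taken arbitrarily close to a degraded one, whose tail vectors are $b/2$, $b$ and $3b/2$.

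## IV. The Capacity Region of More Capable CMLOBCs

### A. The Entropy Cone as a Section

Let $\mathcal A_N$ be the affine space of real functions $h$ on the subsets of $[N]$ with $h(\emptyset)=0$ and $h([N])=1$. The set $\mathcal A_N\cap\bar\Gamma_N^*$ is a base of the cone $\bar\Gamma_N^*$.

**Corollary 1.** *From $N$ one can compute a CMLOBC with rational rank distributions and at most $(N+6)2^{N-1}$ receivers, totally ordered by the more capable relation. One can also compute an injective rational affine map $\Phi$ from $\mathcal A_N$ to its rate space such that, for all $q$, all $T\ge l$ and all $h\in\mathcal A_N$,*
$$h\in\bar\Gamma_N^*\iff T\Phi(h)\in\mathcal H_T\iff\Phi(h)\in\bar{\mathcal C}.$$
*Moreover, $\Phi(h)\in\bar{\mathcal L}$ if and only if $h$ is almost linear.*

*Proof.* See Appendix I.

Yashfe [19, Th. 1] proved that no algorithm decides, given $N$ and an integer vector, whether that vector lies in $\bar\Gamma_N^*$. An instance with $h(\emptyset)\neq0$ or $h([N])\le0$ is trivial, and every other instance can be scaled into $\mathcal A_N$. Matúš [18] proved that $\bar\Gamma_4^*$ is not polyhedral. Corollary 1 therefore gives the following.

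**Corollary 2.** *Fix $q$, and consider CMLOBCs with rational rank distributions whose receivers are totally ordered by the more capable relation.*

(i) *No algorithm decides, given such a channel and a rational tuple $R$, whether $R\in\bar{\mathcal C}$. The same holds for membership in $\mathcal H_l$.*

(ii) *For one such channel with at most 80 receivers, neither $\bar{\mathcal C}$ nor any $\mathcal H_T$ with $T\ge l$ is a polytope.*

*Remark 2.* Corollary 1 uses one channel for each $N$, so results about a fixed number of variables also transfer. Recent preprints show, for sufficiently large fixed $N$, that $\bar\Gamma_N^*$ is not semialgebraic [20] and that validity of integer linear inequalities on it is undecidable [21]. Given these results, the section in Corollary 1 has both properties for one fixed channel.

### B. An Example from the Fano Plane

**Example 1.** We use the Fano and non-Fano configurations, as in [9]. Let $E=\{0,1,2,3,1',2',3'\}$, $S=\{1,2,3\}$, and $\theta_c=1/7$ for all $c$. For each $i\in S$ take the three rules
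$$(S\setminus\{i\},\,i'),\qquad(\{0,i'\},\,i),\qquad(\{0,i\},\,i').$$
If $q$ is even, add the rule $(\{1',2',3'\},0)$. If $q$ is odd, add $(\{1',2'\},3')$ and the trivial rule for $0$. The resulting channel has at most 14 receivers.

**Corollary 3.** *For every $q$, the channel of Example 1 satisfies $T\rho(\theta)\in\mathcal H_T$ for all $T\ge l$, but $\rho(\theta)\notin\bar{\mathcal L}$. Hence there is $\kappa>0$ such that, for every $m\ge2l$, the region $\mathcal C_m$ contains a point at distance at least $\kappa(m-l)$ from $\mathcal L_{m-l}$.*

*Proof.* See Appendix J.

## V. Conclusion

For degraded CMLOBCs, the normalized capacity region is a polytope and linear superposition codes achieve it. For more capable CMLOBCs with arbitrarily many receivers, determining this region is at least as hard as determining the almost entropic cone. Reaching its boundary can require nonlinear codes.

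Three questions remain open.

- What is the smallest number of receivers for which $\bar{\mathcal L}\ne\bar{\mathcal C}$?
- Is membership in $\mathcal C_m$ undecidable when $m$ is part of the input and all subspaces are allowed?
- Do linear codes achieve a constant fraction of $\bar{\mathcal C}$, uniformly in $l$ and the number of receivers?

## VI. Appendix

### A. Proof of Lemma 1

The first inclusion is a restriction of the input alphabet. For the second, send a basis matrix of $X\in\mathcal P(\mathbb F_q^m,l)$ as the payload $\mathbf D$. The row space of $\mathbf A\mathbf D$ then has the law of the CMLOC output.

Placing the payloads of several copies of a code side by side shows that $\lfloor T'/T\rfloor\mathcal H_T\subseteq\mathcal H_{T'}$. Hence the distance from any point of $\bar{\mathcal C}$ to $\mathcal H_{m-l}/m$ tends to zero. The convergence is uniform because $\bar{\mathcal C}$ is compact. Since $\mathcal H_{m-l}/m\subseteq\mathcal C_m/m\subseteq\bar{\mathcal C}$, the claim follows. ∎

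### B. Proof of Lemma 2

Consider first a single code, with messages $\mathsf M_k$ and payloads $\mathbf D_1,\dots,\mathbf D_n\in\mathbb F_q^{l\times T}$. Let $\mathbf A_i$ be uniform on $\mathrm{GL}_l(\mathbb F_q)$ and let $\xi_i$ be uniform on $(0,1]$. Take these variables independent of each other and of the messages, and write $\Xi=(\mathbf A_i,\xi_i)_{i\le n}$.

Let $\mathsf V_{i,t}$ be row $t$ of $\mathbf A_i\mathbf D_i$. For $x\in\Delta$ put
$$\mathsf Y_i(x)=(\mathsf V_{i,t}:\xi_i\le x_t),\qquad\mathsf Y(x)=(\mathsf Y_i(x))_{i\le n}.$$
Then $(\mathsf Y(x),\Xi)$ simulates a receiver with tail vector $x$. For $x\le y$ it is a function of $(\mathsf Y(y),\Xi)$. Write $\mathsf Y_{-i}(x)$ for the outputs in the slots other than $i$, and define
$$F_J(x)=\frac{H(\mathsf Y(x)\mid\mathsf M_J,\Xi)}{nT},\qquad
u_J(x)_t=\frac1{nT}\sum_{i=1}^nH(\mathsf V_{i,t}\mid\mathsf V_{i,<t},\mathsf Y_{-i}(x),\mathsf M_J,\Xi).$$

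Consider the $i$-th summand of $u_J(x)_{t+1}$. Removing $\mathsf V_{i,t}$ from the conditioning does not decrease it. Exchanging rows $t$ and $t+1$ of $\mathbf A_i$, which preserves the joint law, then turns it into the $i$-th summand of $u_J(x)_t$. Each summand lies in $[0,T]$, so $u_J(x)\in\Delta$. Property (a) holds because conditioning reduces entropy.

For (b), temporarily allow a different vector $x^{(i)}\in\Delta$ in each slot. The chain rule and the independence of $\xi_i$ give
$$H(\mathsf Y\mid\mathsf M_J,\Xi)=H(\mathsf Y_{-i}\mid\mathsf M_J,\Xi)+\sum_t x_t^{(i)}H(\mathsf V_{i,t}\mid\mathsf V_{i,<t},\mathsf Y_{-i},\mathsf M_J,\Xi).$$
This is affine in each $x^{(i)}$. Thus $F_J$ is a polynomial on $\Delta$ with gradient $u_J$. Integrating along the segment from $x$ to $y$ and using (a) gives (b).

Next,
$$F_J(x)-F_{J'}(x)=\frac1{nT}I(\mathsf M_{J'\setminus J};\mathsf Y(x)\mid\mathsf M_J,\Xi).$$
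This is nondecreasing in $x$ and is bounded by the normalized sum rate of the messages in $J'\setminus J$. If $x\ge a^k$ for all $k\in J'\setminus J$, it reaches that bound up to the error term in Fano's inequality. Independence of the messages gives (d).

Given $\Xi$, the variable $\mathsf Y(y^P)$ is equivalent to $(\mathsf Y(x),(\mathsf Y(y^c))_{c\in P})$. The function in (e) therefore equals
$$\frac1{nT}H\bigl((\mathsf Y(y^c))_{c\in P}\mid\mathsf Y(x),\mathsf M_J,\Xi\bigr).$$
This is a nonnegative combination of entropy functions, so it is almost entropic. For a linear code, all variables are linear functions of a uniform vector once $\Xi$ is fixed. The function is then a nonnegative combination of rank functions.

Now take a sequence of codes, with $T$ allowed to vary, such that $n\to\infty$, the error probability tends to zero, and the rates divided by $T$ tend to $R$. If $R\in\bar{\mathcal L}$, take linear codes. The families $(F_J(x),u_J(x))_{J,x}$ lie in a product of compact sets, so they have a cluster point. Properties (a), (b), (d), (e) and monotonicity are closed conditions. The Fano terms tend to zero, so the cluster point also satisfies (c). ∎

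### C. Proof of Lemma 3

The ordering of the $v^j$ follows from (a). Put $\psi_j(x)=F_{J_j}(x)-x\cdot v^j$. By (b),
$$\psi_0(x^1)\le0,\qquad\psi_j(x^j)\ge0\quad(1\le j\le r),\qquad\psi_j(x^{j+1})\le\psi_j(x^j)\quad(0<j<r).$$
By (c), $R(J_i\setminus J_{i-1})=F_{J_{i-1}}(x^i)-F_{J_i}(x^i)$. Hence the left side of (1) minus its right side equals
$$\psi_0(x^1)+\sum_{0<i<j}\bigl(\psi_i(x^{i+1})-\psi_i(x^i)\bigr)-\psi_j(x^j).$$
Every term is nonpositive, which proves (1).

Suppose equality holds throughout, and let $0<j<r$. Then $\psi_j(x^j)=\psi_j(x^{j+1})=0$. For $x\le x^j$ we have $u_{J_j}(x)\ge v^j$. So $\psi_j$ is nondecreasing between $0$ and $x^j$, and therefore vanishes there.

For $0<\tau\le1$, property (b) now gives
$$\tau x^j\cdot u_{J_j}(\tau x^j)\le F_{J_j}(\tau x^j)=\tau x^j\cdot v^j.$$
Since all coordinates of $x^j$ are positive, $u_{J_j}(\tau x^j)=v^j$. By (a), it follows that $u_{J_j}(x)\le v^j$ for every $x$ with positive coordinates.

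Thus $\psi_j(y)\le\psi_j(x)$ for such $x$ and all $y\ge x$. For general $x\le y$, apply this to $(1-\tau)x+\tau\mathbf 1$ and $(1-\tau)y+\tau\mathbf 1$, and let $\tau\to0$ using (b). So $\psi_j$ is nonincreasing on $\Delta$. It vanishes at $0$ and at $x^{j+1}$, and hence between them. ∎

### D. Proof of Lemma 4

In a slot of rank $s$, the receiver learns the $\mathbb F_q$-linear map $\varphi_i$ on a subspace with $q^s$ elements. After the layers above $t$ are subtracted, the remaining polynomial has degree at most $q^{t-1}$. It is therefore determined when $s\ge t$.

With probability tending to one, this happens in $n'\ge(1-\delta/2)a_t|\mathcal T|$ slots. The $d$ unknown data coordinates then satisfy a linear system with a uniformly random $Tn'\times d$ matrix. This matrix has rank less than $d$ with probability at most $q^{d-Tn'}$, which tends to zero if $a_t>0$. If $a_t=0$, there is nothing to decode. ∎

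### E. Proof of Theorem 1

We have $\mathcal L_T/T\subseteq\mathcal H_T/T\subseteq\bar{\mathcal C}$. Lemma 3, with $J_j=\{1,\dots,j\}$ and $x^j=a^j$, places $\bar{\mathcal C}$ in the stated set. That set is a bounded projection of a polyhedron, so it is a polytope.

Conversely, fix $v^0,\dots,v^K$ and $\delta>0$. Assign to receiver $k$ the cell in layer $t$ formed by the slots $i$ with $v_t^k<i/n\le v_t^{k-1}$. Let it carry $\lfloor(1-\delta)nTa_t^k(v_t^{k-1}-v_t^k)\rfloor$ symbols.

Since $v^j\in\Delta$, every layer above one assigned to a receiver in $\{1,\dots,j\}$ is also assigned to such a receiver. By Lemma 4, receiver $j$ decodes all cells of receivers $1,\dots,j$, working downwards from layer $l$.

Concatenate the messages in the order $1,\dots,K$, and fill the cells in the order of their receivers. The stated inequalities ensure that, at rates $(1-2\delta)TR$ and for large $n$, message $j$ lies in cells decoded by receiver $j$. The code is linear. Let $\delta\to0$. ∎

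### F. Proof of Lemma 5

Add the rules $(S,c)$ for all $c\in E$. The function $g$ in (2) satisfies them because $g(S)=g(E)$.

Fix $\delta'>0$, and choose random variables whose entropy function is within $\delta'$ of $g$. Let $\Omega_0$ be a type class of sequences of length $\lfloor\lambda\rfloor$, with type tending to their joint law. For large $\lambda$, the projection of $\Omega_0$ to each $P\subseteq E$ has size between $q^{\lambda(g(P)-2\delta')}$ and $q^{\lambda(g(P)+2\delta')}$.

We attach two kinds of labels to $\omega\in\Omega_0$.

- Let $(P,c)$ be a rule. Permutations of positions act transitively on $\Omega_0$. Hence all fibres of $\omega_{P\cup\{c\}}\mapsto\omega_P$ have the same size, which is at most $q^{4\lambda\delta'}$. Number the elements of each fibre, and label $\omega$ by the number of $\omega_{P\cup\{c\}}$.
- Let $c\in E$. Split the values of $\omega_c$ into at most $q^{4\lambda\delta'}$ groups of size at most $q^{\lfloor\lambda\theta_c\rfloor}$. Label $\omega$ by the group of $\omega_c$.

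Let $\Omega$ be a largest subset on which all labels are constant. All rules hold exactly on $\Omega$, and its coordinates embed in the required alphabets. Also
$$\log|\Omega|\ge\lambda\bigl(\theta(S)-2\delta'-4\delta'(|\mathcal D|+2|E|)\bigr).$$
Choosing $\delta'$ small proves the first claim.

In the linear case, let $g$ be within $\delta'$ of $\kappa$ times the rank function of subspaces $V_c$. Restricting linear functionals on $\sum_cV_c$ to each $V_c$ gives a subspace of $\prod_cV_c^*$ whose projections have these ranks as dimensions. Let $\Omega_0$ be the direct sum of $\lfloor\kappa\lambda\rfloor$ copies of it.

The labels can now be chosen linear. For a rule, use a linear projection of $\omega_{P\cup\{c\}}$ onto the kernel of $\omega_{P\cup\{c\}}\mapsto\omega_P$. For an element $c$, use the coordinates of $\omega_c$ beyond the first $\lfloor\lambda\theta_c\rfloor$. Take $\Omega$ to be the common kernel of the labels. The same size estimate applies. ∎

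### G. Proof of Lemma 6

We have $1/4\le b_t<1/2$ and $b_t-b_{t+1}=1/(4l)$. So every vector within $1/(10l)$ of $b$ in each coordinate lies in $\Delta$. The vectors $a^k$ and $a^{\rm src}$ lie below $b$ and within $2l^2\eta=1/(50l)$ of it.

For $t\in Q$ we have $\mu a^{\rm src}_t\le b_t-2l^2\eta+4\eta<b_t$. For $t\in z(E)$ we have
$$b_t<b_t-\eta+8\eta(\tfrac14-\eta)\le\mu a_t^{\rm src}\le b_t+4\eta.$$
This proves (6) and shows that $w\pm\sigma$ lie within $5\eta$ of $b$. Consequently $a^{\rm lo},a^{\rm hi}\in\Delta$, with
$$a_t^{\rm lo}\le b_t-\tfrac18+3\eta\le b_t-2l^2\eta,\qquad a_t^{\rm hi}\ge b_t+\tfrac18-8\eta\ge b_t.$$

It remains to prove the more capable ordering. Let $\mathsf X$ have any distribution, and let $\mathsf V_1,\dots,\mathsf V_l$ be a uniform ordered basis of $\mathsf X$. Put $\iota_t=I(\mathsf X;\mathsf V_t\mid\mathsf V_{<t})$. Given their span, the vectors $\mathsf V_1,\dots,\mathsf V_s$ are independent of $\mathsf X$. So the CMLOC with tail vector $x$ has mutual information $\sum_tx_t\iota_t$.

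Let $\mathsf V$ be a uniform nonzero vector of $\mathsf X$, conditionally independent of the basis. The event $\mathsf V\notin\langle\mathsf V_{<t}\rangle$ is determined by $(\mathsf V,\mathsf V_{<t})$ and is independent of $(\mathsf X,\mathsf V_{<t})$. Its probability is $(q^l-q^{t-1})/(q^l-1)\ge1/2$. Conditioned on this event, $(\mathsf X,\mathsf V_{<t},\mathsf V)$ has the law of $(\mathsf X,\mathsf V_{<t},\mathsf V_t)$. Therefore
$$\iota_1=I(\mathsf X;\mathsf V)\ge I(\mathsf X;\mathsf V\mid\mathsf V_{<t})\ge\tfrac12\iota_t.$$

It follows that $x$ is more capable than $y$ whenever $x_1-y_1\ge2l\eta$ and $y_t-x_t\le\eta$ for all $t\ge2$. This applies to $(x,y)=(a^k,a^{k'})$ with $k<k'$, and to $(x,y)=(a^k,a^{\rm src})$. Receivers lo and hi are the two ends of the ordering, by the coordinatewise inequalities. ∎

### H. Proof of Theorem 2

The implication (ii)⇒(iii) is immediate.

**(i)⇒(ii).** Fix $\delta>0$ and a large block length $n$. Put $\nu=(1-\delta)nT$, and take $\Omega$ from Lemma 5 with $\lambda=\eta\nu$. The message of the source receiver consists of an element $\omega\in\Omega$ and some further symbols.

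Choose disjoint slot sets $\mathcal T_c$ of sizes $\lfloor n\theta_c\rfloor$. Fill the cell $(\mathcal T_c,t)$ as follows, using different message symbols in different cells.

| Layer $t$ | Data |
|---|---|
| $t>z(c)$ | $\lfloor\nu\theta_ca_t^{\rm lo}\rfloor$ symbols for lo |
| $t=z(c)$ | $\omega_c$, and $\lfloor\nu\theta_c(b_t-\eta)\rfloor$ further symbols for src |
| $t\in W_c\cap Q$ | $\lfloor\nu\theta_cb_t\rfloor$ symbols for rule receiver $t$ |
| $t<\min W_c$ | $\lfloor\nu\theta_ca_t^{\rm hi}\rfloor$ symbols for hi |

We apply Lemma 4 repeatedly. Every tail vector is at least $a^{\rm lo}$, so every receiver decodes all cells with $t>z(c)$. This serves receiver lo. Receiver hi decodes all cells, because $a^{\rm hi}\ge b$.

The source receiver decodes the cells $(\mathcal T_c,z(c))$ with $c\in S$, and so learns $\omega$. In each remaining cell $(\mathcal T_c,z(c))$ it now knows $\omega_c$. Its tail value $b_{z(c)}-\eta$ suffices for the other symbols.

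The receiver $k$ of a rule $(P,c)$ decodes the cells $(\mathcal T_p,z(p))$ with $p\in P$ and computes $\omega_c$. It then decodes $(\mathcal T_c,z(c))$. Since $a_t^k=b_t$ on $U_k$, it continues down the layers of $\mathcal T_c$ to layer $k$, which holds its message.

As $n\to\infty$ and then $\delta\to0$, these codes approach the rates $T\rho(\theta)$. If $\Omega$ is a subspace, the code is linear.

**(iii)⇒(i).** Apply Lemma 2 to $R=\rho(\theta)$.

*Step 1: the profiles are rigid.* Apply Lemma 3 with
$$J_1=\{{\rm lo}\},\quad J_2=J_1\cup\{{\rm src}\},\quad J_3=J_2\cup Q,\quad J_4=J_3\cup\{{\rm hi}\}$$
and $(x^1,x^2,x^3,x^4)=(a^{\rm lo},a^{\rm src},b,a^{\rm hi})$. Add the four inequalities (1) with the positive weights $2-\mu$, $\mu-1$, $\frac13$, $\frac23$.

The entries of $\sigma$ sum to zero on each window, and $\sum_c\theta_c=1$. By (5)–(7), the left side of the resulting inequality is
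$$2R_{\rm lo}+\mu R_{\rm src}+R(Q)+\tfrac23R_{\rm hi}=\mathbf 1\cdot w.$$
The right side is
$$\begin{aligned}
&(w+\sigma)\cdot(\mathbf 1-v^1)+\mu a^{\rm src}\cdot(v^1-v^2)+b\cdot(v^2-v^3)+(w-\sigma)\cdot v^3\\
&\quad=\mathbf 1\cdot w-\sigma\cdot v^1-\sigma\cdot v^3-(w-\mu a^{\rm src})\cdot(v^1-v^2)-(w-b)\cdot(v^2-v^3).
\end{aligned}$$

For $v\in\Delta$ we have $\sigma\cdot v\ge0$, with equality exactly when $v$ is constant on each window. The four subtracted terms are thus nonnegative, so they all vanish. By (6),
$$v^1,v^3\text{ are constant on each window},\qquad v^2=v^1\text{ on }Q,\qquad v^2=v^3\text{ on }z(E).\tag{8}$$
Let $\gamma_c$ be the value of $v^1-v^3$ on $W_c$.

All four inequalities (1) are equalities. Lemma 3 therefore gives
$$F_{J_1}(x)-x\cdot v^1\text{ is nonincreasing},\qquad F_{J_2}(x)=x\cdot v^2\quad(x\le b).\tag{9}$$
Subtracting the second equality in (1) from the third gives
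$$\sum_{k\in Q}\theta_{c_k}b_k=\sum_{k\in Q}\gamma_{c_k}b_k.\tag{10}$$

*Step 2: each rule message is confined to its own layer.* Fix $k\in Q$. Put $c=c_k$, $J=J_2\cup U_k$ and $\Psi=F_{J_2}-F_J$.

Let $t\in Q\setminus U_k$ and $0<\tau\le\eta$. By (3), we have $b-\tau e_t\ge a^j$ for every $j\in U_k$. Hence (c) gives $\Psi(b-\tau e_t)=\Psi(b)$. By (9),
$$F_J(b)-F_J(b-\tau e_t)=\tau v_t^2.$$
Property (b) gives $u_J(b-\tau e_t)_t\ge v_t^2$. As $\tau$ can be arbitrarily small, (a) shows that $u_J(y)_t\ge v_t^2$ for every $y$ strictly below $b$ in all coordinates.

For such $y$ we also have $u_J(y)\ge u_{J_3}(b)=v^3$. By (8), $v^3$ equals $v^2$ on $z(E)$ and equals $v^2-\gamma_c$ on $U_k$. Combining these bounds with (b) and (9), we obtain
$$\Psi(y)-\Psi(x)\le\gamma_c\sum_{t\in U_k}(y_t-x_t)\qquad(x\le y\le b).\tag{11}$$
If $y$ is not strictly below $b$, scale $x$ and $y$ by $1-\tau$ and let $\tau\to0$.

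By (c), $\Psi(b)=R(U_k)=\theta_c\sum_{t\in U_k}b_t$. Taking $x=0$ and $y=b$ in (11) gives $\theta_c\le\gamma_c$. Every $c$ is the target of a rule, so (10) forces $\gamma=\theta$.

The function $\Psi(x)-\theta_c\sum_{t\in U_k}x_t$ is therefore nonincreasing on $\{x\le b\}$ and vanishes at $0$ and $b$. So it vanishes on this whole set. The set $U_k\setminus\{k\}$ is either empty or equal to $U_{k+1}$. Subtracting the corresponding identity gives
$$F_{J\setminus\{k\}}(x)-F_J(x)=\theta_cx_k\qquad(x\le b).$$
By (d),
$$F_{J_1}(x)-F_{J_1\cup\{k\}}(x)\le\theta_{c_k}x_k\qquad(x\le b).\tag{12}$$

*Step 3: construction of $g$.* Put $G=F_{J_1}-F_{J_2}$. By (c), (8), (9) and $\gamma=\theta$,
$$0\le G(y)-G(x)\le\sum_c\theta_c\,(y_{z(c)}-x_{z(c)})\qquad(x\le y\le b).\tag{13}$$
Comparing two vectors with their coordinatewise maximum shows that, for $x\le b$, the value $G(x)$ depends only on the coordinates in $z(E)$. Define
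$$x^P=b-\eta\sum_{c\notin P}e_{z(c)},\qquad g(P)=\frac{G(x^P)-G(x^\emptyset)}\eta\qquad(P\subseteq E).$$

By (13), $g$ is nondecreasing and $g(P)\le\theta(P)$. By (4) and (c),
$$G(x^S)=G(a^{\rm src})=R_{\rm src}=G(x^E).$$
Applying (13) to the pair $0\le x^\emptyset$ gives $G(x^\emptyset)\le R_{\rm src}-\eta\theta(S)$. Hence $g(S)=g(E)=\theta(S)$.

By (9),
$$f(P):=\frac{F_{J_1}(x^P)-F_{J_1}(x^\emptyset)}\eta=g(P)+\sum_{c\in P}v^2_{z(c)}.$$
The function $f$ is almost entropic by (e). We remove the modular term using the theorem of Matúš and Csirmaz [17, Th. 1]. It states that if $f$ is almost entropic, then so is its *tight part*
$$f^{\rm ti}(P)=f(P)-\sum_{c\in P}\bigl(f(E)-f(E\setminus\{c\})\bigr).$$
Here $g^{\rm ti}=f^{\rm ti}$. Since $g$ is nondecreasing, $g-g^{\rm ti}$ is modular with nonnegative coefficients. Thus $g$ is almost entropic.

The same argument applies to almost linear functions. Indeed, let $f$ be the rank function of subspaces $V_c$. Replacing one $V_c$ by $V_c\cap\sum_{c'\ne c}V_{c'}$ lowers the rank of every set containing $c$ by exactly $f(E)-f(E\setminus\{c\})$. Doing this for each $c$ in turn realizes $f^{\rm ti}$. The map $f\mapsto f^{\rm ti}$ is linear, so it preserves the almost linear cone. Hence $g$ is almost linear when $R\in\bar{\mathcal L}$.

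*Step 4: $g$ satisfies the rules.* Let $k$ correspond to the rule $(P,c)$, where we may assume $c\notin P$. Write $a=a^k$, $z=z(c)$ and $J=J_1\cup\{k\}$. Then $a_k=b_k$ and $a_z=b_z-\eta$. The vectors $a-\eta e_k$ and $a+\eta e_z$ lie in $\Delta$ and below $b$.

By (c), the function $F_{J_1}-F_J$ equals $R_k=\theta_cb_k$ at both $a$ and $a+\eta e_z$. By (12), it is at most $R_k-\eta\theta_c$ at $a-\eta e_k$. Using (b), (9) and (8), we get
$$\begin{aligned}
\eta\,u_J(a)_k&\le F_J(a)-F_J(a-\eta e_k)\\
&\le F_{J_1}(a)-F_{J_1}(a-\eta e_k)-\eta\theta_c\\
&\le\eta(v_k^1-\theta_c)=\eta v_k^3=\eta v_z^2.
\end{aligned}$$
Since $k<z$ and $u_J(a)\in\Delta$, it follows that $u_J(a)_z\le v_z^2$. Consequently
$$F_{J_1}(a+\eta e_z)-F_{J_1}(a)=F_J(a+\eta e_z)-F_J(a)\le\eta v_z^2.$$
By (9), this says that $G(a+\eta e_z)\le G(a)$.

On $z(E)$, the vectors $a$ and $a+\eta e_z$ agree with $x^P$ and $x^{P\cup\{c\}}$, respectively. As $g$ is nondecreasing, $g(P\cup\{c\})=g(P)$. Thus $g$ satisfies (2). ∎

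### I. Proof of Corollary 1

Let $E$ contain two elements $B$ and $B^*$ for each nonempty $B\subseteq[N]$. Let $S$ consist of the single element $[N]$, and write $\hat B=\{\{i\}:i\in B\}\subseteq E$. Take the rules
$$(\{B\},\{i\})\quad(i\in B),\qquad(\hat B\cup\{B^*\},[N]),$$
together with the necessary trivial rules. There are at most $N2^{N-1}+3(2^N-1)$ rules, which gives the bound on the number of receivers.

Put $L=2^N-1$. For $h\in\mathcal A_N$ define
$$\theta_B=\frac{h(B)}L,\qquad\theta_{B^*}=\frac{1-h(B)}L,\qquad\Phi(h)=\rho(\theta).$$
The coordinates of $\theta$ sum to one. They are nonnegative if $h$ is almost entropic. By (7), they are also nonnegative if $\Phi(h)\in\bar{\mathcal C}$. By Theorem 2, it therefore suffices to show that $\theta$ is feasible exactly when $h$ is almost entropic, and likewise in the linear case.

Suppose $g$ satisfies (2). The first family of rules and submodularity give $g(\hat B)\le g(\{B\})\le h(B)/L$. The second family gives
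$$\frac1L=g(S)\le g(\hat B)+g(\{B^*\})\le g(\hat B)+\frac{1-h(B)}L.$$
So $h(B)=Lg(\hat B)$. Thus $h$ is almost entropic, and it is almost linear if $g$ is.

Conversely, let $h$ be almost entropic. By the type class approximation in Appendix F, $h$ is a limit of functions $B\mapsto H(\omega_B)/H(\omega)$, where $\omega=(\omega_1,\dots,\omega_N)$ is uniform on a type class. Attach the variable $\omega_B$ to the element $B$. Attach to $B^*$ the number of $\omega$ within its fibre under $\omega\mapsto\omega_B$.

The fibres have equal size, so this number has entropy $H(\omega)-H(\omega_B)$. All rules hold exactly, and all variables are functions of $\omega$. Divide their entropy function by $LH(\omega)$ and take a limit point. The result satisfies (2).

If $h$ is almost linear, start from approximating subspaces $V_1,\dots,V_N$. Attach $V_B=\sum_{i\in B}V_i$ to $B$, and attach a complement of $V_B$ in $V_{[N]}$ to $B^*$. Normalize and pass to a limit in the same way. ∎

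### J. Proof of Corollary 3

Take independent uniform $\omega_1,\omega_2,\omega_3$ in $\mathbb F_3$ if $q$ is even, and in $\mathbb F_2$ if $q$ is odd. Put $\omega_0=\omega_1+\omega_2+\omega_3$ and $\omega_{i'}=\omega_0-\omega_i$. Since $\omega_{1'}+\omega_{2'}+\omega_{3'}=2\omega_0$, all rules hold. After scaling, the entropy function satisfies (2). So $\theta$ is feasible.

Suppose $\theta$ were linearly feasible. Lemma 5 would give a subspace $\Omega\subseteq(\mathbb F_q^d)^E$ of dimension greater than $3d-d/3$ on which the rules hold and $\omega_S$ determines $\omega$.

For $i\in S$, let $\Omega_i$ be the subspace on which the coordinates in $S\setminus\{i\}$ vanish. Then $\dim\Omega_i>2d/3$. On $\Omega_i$ we have $\omega_{i'}=0$, so the rule $(\{0,i'\},i)$ makes $\omega\mapsto\omega_0$ injective there. The three images have codimension less than $d/3$, so they share a vector $\zeta\ne0$. Choose $\omega^i\in\Omega_i$ with $\omega^i_0=\zeta$.

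Let $\{i,j,k\}=S$. The vector $\omega^j-\omega^k$ vanishes at $0$ and $i$, hence at $i'$. Write $\beta_i=\omega^j_{i'}=\omega^k_{i'}$. If $\beta_i=0$, then $\omega^i-\omega^j$ vanishes at $0$ and $i'$, hence at $i$. This forces $\omega^i=0$, contradicting $\zeta\ne0$. So $\beta_i\ne0$.

If $q$ is even, $\omega^1+\omega^2+\omega^3$ vanishes at $1',2',3'$ but equals $\zeta$ at $0$. If $q$ is odd, $\omega^1+\omega^2-\omega^3$ vanishes at $1',2'$ but equals $2\beta_3\neq0$ at $3'$. In either case the added rule fails. So $\theta$ is not linearly feasible.

Theorem 2 now gives the first claim. For the second, use Lemma 1 and let $\kappa$ be the distance from $\rho(\theta)$ to the closed set $\bar{\mathcal L}$. ∎
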